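\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Dam}{\mathcal{D}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\disc}{disc}

\title{Location and impact of critical nodes in random spatial networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical nodes of a network are those whose loss does the most harm to its algebraic connectivity. For large spatial networks, a continuum model has suggested that they lie on the nodal set of the second Neumann eigenfunction $\psi$ of the domain. In this paper, we solve the discrete problem asymptotically for random geometric graphs, with no restriction on the shape of the removed set. Borderline cases aside, the solution covers every mean degree above the connectivity threshold and every budget $k$ below the vertex connectivity. We prove that the worst relative loss in a network of size $n$ is $(\Phi^*+o(1))k/n$, and we identify $\Phi^*$. The critical nodes concentrate at maximizers of $\kappa|\nabla\psi|^2-\mu\psi^2$, where $\mu$ is the eigenvalue and $\kappa\ge2$ is the value of a nonlocal variational problem with an entropy constraint. The choice $\kappa=2$ gives the correct loss exactly when the mean degree is much larger than both $\log n$ and $k$. We then show that one Fiedler vector identifies an asymptotically optimal set when $k$ is small compared with the degree, and we give a polynomial-time approximation scheme for the remaining budgets. Finally, we show that the nodal set rule holds on balls, fails on a convex planar domain, and can miss the optimum by an arbitrarily large factor.
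\end{abstract}

\section{Introduction}

The second smallest eigenvalue of the graph Laplacian, or algebraic connectivity~\cite{Fiedler}, sets the speed at which a network reaches consensus. An operator who can protect only a few nodes therefore needs to know which $k$ nodes lower this eigenvalue the most when they fail, and by how much.

Since exhaustive search is out of reach in a large network, Krishnan and Mart\'inez~\cite{KS} proposed to replace a spatial network by the domain it occupies, and the failed nodes by a ball cut out of that domain. For small balls, their analysis points to the nodal set of the second Neumann eigenfunction. They offer the corresponding statement about networks as a heuristic, and leave sets of arbitrary shape open. Our aim is to determine where the critical nodes of the network itself are.

\textit{Literature review.} We begin with rules that rank nodes by means of the Fiedler vector~\cite{WM,CH,ALQR}. The score used below is essentially that of Watanabe and Masuda~\cite{WM}, who derived it by neglecting the change in the eigenvector and tested it numerically. For random geometric graphs, the number of removals needed to disconnect the network is well understood~\cite{Penrose,PY}. We know of no earlier result on the optimal loss of algebraic connectivity below that number.

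The spectrum of a geometric graph with $n$ nodes and radius $\varepsilon$ in dimension $d$ converges, under suitable scalings, to that of the Laplace operator~\cite{GTS}. Lipschitz estimates for eigenvectors are proved in~\cite{CGTL} on closed manifolds, when $\varepsilon\gtrsim(\log n/n)^{1/(d+4)}$. Interior estimates on every edge are proved in~\cite{AV} for Dirichlet eigenvectors at fixed mean degree. The closest work is~\cite{LGLS}, which bounds the effect of deleting one sample point when $\varepsilon\gg(\log^2n/n)^{1/(d+4)}$, in order to prove a central limit theorem. The expression $2|\nabla\psi|^2-\mu\psi^2$ appears in its limiting variance, and as an influence function in~\cite{BP}. These works do not optimize over the removed set.

For small Neumann holes in a domain, eigenvalue expansions are given in~\cite{Ozawa,FLO}. Our proofs borrow the subadditive method of quantitative homogenization~\cite{AS,AKM}, the use of compactness to obtain regularity~\cite{AL}, and the concentration-compactness decomposition~\cite{Lions}.

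\textit{Statement of Contributions.} We determine the asymptotic value of the critical node problem on random geometric graphs, together with the location of its near-optimal solutions (Theorem~\ref{thm:main}). The result holds down to the connectivity threshold and up to the vertex connectivity, borderline cases excepted. It involves two effects that the continuum model does not contain. When the degree is of order $\log n$, an optimal attack exploits rare local fluctuations in the density of nodes. When the budget is comparable to the degree, nearby removals reinforce one another. A single variational problem describes both. The main step is to describe the Fiedler vector at the scale of one edge, at every point of the closed domain and for all admissible removed sets at once (Proposition~\ref{prop:local}). From this we also obtain efficient algorithms with optimality guarantees (Theorem~\ref{thm:alg}). Lastly, we show that the nodal set rule is false in general (Theorem~\ref{thm:nodal}).

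\textit{Organization.} Notation is fixed in Section~\ref{sec:notation}, the network model in Section~\ref{sec:prelims}, and the problem in Section~\ref{sec:problem}. Section~\ref{sec:main} contains the main results, which Section~\ref{sec:examples} applies to specific domains. Section~\ref{sec:conclusions} lists open questions, and the proofs are in the Appendix.

\section{Notation}\label{sec:notation}

Throughout, $d\ge2$. We write $B_r(x)$ for an open ball in $\real^d$, $B(x)=B_1(x)$, and $|\cdot|$ for volume or cardinality. We set
\[
\omega=|B(0)|,\qquad \sigma=\frac12\int_{B(0)}z_1^2\,dz,\qquad h(z)=z\log z-z+1 .
\]
For a function $u$, let $Du(x,y)=u(y)-u(x)$. For a measure $\alpha$, let
\[
\Lap_\alpha u(x)=-\int_{B(x)}Du(x,y)\,d\alpha(y),\qquad
E_\alpha(u,v)=\frac12\iint_{|x-y|<1}Du\,Dv\,d\alpha\,d\alpha ,
\]
and $E_\alpha(u)=E_\alpha(u,u)$. Then $E_\alpha(u,v)=\int v\,\Lap_\alpha u\,d\alpha$ for compactly supported $v$. We identify a density with the measure it defines, and convergence of measures is vague convergence. The Laplacian eigenvalues of a graph $G$ are $0=\lambda_1(G)\le\lambda_2(G)\le\cdots$, and $G\setminus S$ is the graph left by removing the nodes in $S$. The abbreviation w.h.p.\ means with probability tending to one. Constants $c,C>0$ may change from line to line, and never depend on $n$ or on the removed set.

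\section{Preliminaries}\label{sec:prelims}

Let $\Omega\subset\real^d$ be a bounded connected open set with smooth boundary, dilated so that $|\Omega|=1$. The node set $V$ is a Poisson process of intensity $n$ on $\Omega$. The graph $G$ joins two nodes when their distance is less than $\varepsilon=\varepsilon_n$. We put $m=n\varepsilon^d$, so that interior nodes have mean degree $\omega m$.

\begin{assumption}\longthmtitle{Connected regime}\label{ass:conn}
We have $\varepsilon\to0$ and $(\log n)/m\to\gamma\ge0$, where $\gamma_\partial:=(1-1/d)\gamma<\omega/2$.
\end{assumption}

If $\gamma_\partial>\omega/2$, then $G$ is disconnected w.h.p.~\cite{Penrose,PY}, and there is no algebraic connectivity to lose.

Let $0=\mu_1<\mu_2\le\cdots$ be the Neumann eigenvalues of $-\Delta$ on $\Omega$. We write $\mu=\mu_2$, and $\psi$ denotes a corresponding eigenfunction with $\int_\Omega\psi^2=1$.

\begin{assumption}\longthmtitle{Uniqueness up to symmetry}\label{ass:sym}
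Any two choices of $\psi$ differ by a sign and an isometry of $\Omega$.
\end{assumption}

This holds when $\mu$ is simple, and also when $\Omega$ is a ball.

\section{Problem Formulation}\label{sec:problem}

We measure the damage done by a set $S\subset V$ by the relative loss of algebraic connectivity, in units of $1/n$. Given a budget $k=k_n\ge1$, the critical node problem is
\[
\Dam_k=\max_{|S|\le k}\Dam(S),\qquad \Dam(S)=n\Big(1-\frac{\lambda_2(G\setminus S)}{\lambda_2(G)}\Big).
\]
Since $h$ decreases from $1$ to $0$ on $[0,1]$, there is a unique $\theta_*\in(0,\omega/2]$ with
\[
\frac\omega2\,h\Big(\frac{2\theta_*}{\omega}\Big)=\gamma_\partial .
\]

\begin{assumption}\longthmtitle{Budget}\label{ass:budget}
We have $k/m\to\theta\in[0,\theta_*)$.
\end{assumption}

Assumptions~\ref{ass:conn}--\ref{ass:budget} are in force from now on. Every fixed $k$ is included, with $\theta=0$.

\begin{remark}\longthmtitle{Larger budgets}
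The vertex connectivity of $G$ is $(\theta_*+o(1))m$ w.h.p.; compare~\cite{Penrose}. The lower bound follows from Lemma~\ref{lem:consistency}. For the upper bound, apply Lemma~\ref{lem:profiles}(ii) with $\rho=2\theta_*/\omega$ on a unit half-ball at the boundary and $\rho=1$ elsewhere, which yields a node of that degree. Thus, if $\theta>\theta_*$, an optimal attack simply isolates one node.
\end{remark}

\section{Asymptotic solution of the critical node problem}\label{sec:main}

We first define a local problem that describes an attack at the scale of one edge. We then connect it to the eigenvectors of the residual network, and finally optimize over $S$.

\subsection{The local problem}

Let $H$ be either $\real^d$, with $\gamma_H=\gamma$, or a closed half-space, with $\gamma_H=\gamma_\partial$. A vector is \emph{tangent} if it is parallel to $\partial H$; when $H=\real^d$, every vector is tangent. A \emph{profile} is a triple $(H,\rho,\nu)$, where the densities $\rho,\nu$ on $H$ satisfy
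\[
0\le\nu\le\rho,\qquad \int_Hh(\rho)\le\gamma_H,\qquad\int_H\nu\le\theta .
\]
Here $\rho$ describes the nodes, $\nu$ the removed nodes, and $a=\rho-\nu$ the survivors. A continuous function $w$ on $H$ is \emph{$a$-harmonic} if $\Lap_aw=0$ at every point of $H$. It has \emph{slope} $\xi$ if $\sup_{|x-y|\le r}|Dw(x,y)-\xi\cdot(y-x)|=o(r)$ as $r\to\infty$.

\begin{lemma}\longthmtitle{Local potentials}\label{lem:potential}
For every profile and tangent vector $\xi$, there is an $a$-harmonic function $w_a$ of slope $\xi$, unique up to a constant. With $C=C(d,\gamma,\theta)$, it satisfies
\begin{equation}\label{eq:sqrt}
|Dw_a(x,y)-\xi\cdot(y-x)|\le C|\xi|(1+|x-y|)^{1/2}.
\end{equation}
For fixed $H$ and $\xi$, convergence of $a$ in $L^1_{\rm loc}$ implies locally uniform convergence of $Dw_a$.
\end{lemma}

Fix a unit tangent vector $\xi$, and define
\[
g_{\rho,\nu}(x)=\frac1{2\sigma}\int_{B(x)\cap H}Dw_\rho(x,y)\,Dw_{\rho-\nu}(x,y)\,\big(2\rho(y)-\nu(y)\big)\,dy .
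\]
Taking suprema over profiles on $H$, we set
\begin{equation}\label{eq:kappa}
\kappa_H(0)=\sup_{\rho,\ x\in H}g_{\rho,0}(x),\qquad
\kappa_H(t)=\sup_{\rho,\nu:\ \int\nu=t}\ \frac1t\int_Hg_{\rho,\nu}\,\nu\quad(0<t\le\theta).
\end{equation}
These numbers depend only on $d,\gamma,t$ and on whether $H$ is a half-space. They measure the largest drop in energy per removed node for a cluster of $tm$ removals.

\begin{lemma}\longthmtitle{Size of the coefficient}\label{lem:kappa}
The functions $\kappa_H$ are bounded on $[0,\theta]$, and $\kappa_{\real^d}\ge2$. If $\gamma=0$, then $\kappa_H(0)=2$ for both types of $H$. If $\gamma>0$, then $\kappa_{\real^d}(0)>2$. For small $t>0$, we have $\kappa_{\real^d}(t)\ge2+ct$.
\end{lemma}

\subsection{Eigenvectors of the residual network}\label{sec:eig}

In this subsection and in the Appendix, we dilate space by $R=1/\varepsilon$. The nodes then have intensity $m$ in $U=R\Omega$, and edges have length less than $1$. For $S\subset V$, let
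\[
\alpha=\frac1m\sum_{x\in V}\delta_x,\qquad\beta=\frac1m\sum_{x\in S}\delta_x,\qquad\alpha'=\alpha-\beta .
\]
The Laplacian matrix of $G\setminus S$ is $m\Lap_{\alpha'}$.

A \emph{site} over $x_0\in\overline\Omega$ is a sequence $x_n\in\overline U$ such that $x_n/R\to x_0$ and $\overline U-x_n$ converges locally to a set $H$. This set is $\real^d$ or a half-space with boundary parallel to the tangent plane of $\partial\Omega$ at $x_0$. The site has profile $(H,\rho,\nu)$ if $\alpha(x_n+\cdot)\to\rho$ and $\beta(x_n+\cdot)\to\nu$.

\begin{lemma}\longthmtitle{Profiles that occur}\label{lem:profiles}
There are events $\mathcal A_n$, of probability tending to one, such that the following holds along every sequence of networks taken from them.
\begin{enumerate}
\item[(i)] If $|S_n|\le k$, every sequence $x_n\in\overline U$ has a subsequence which is a site with a profile.
\item[(ii)] Let $x_0\in\overline\Omega$. Let $H$ be $\real^d$ or, if $x_0\in\partial\Omega$, the tangent half-space translated so that $0\in\partial H$. Every $\rho$ with $\int_Hh(\rho)\le\gamma_H$ is the limit of $\alpha(x_n+\cdot)$ at some site over $x_0$ with limit set $H$.
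\end{enumerate}
\end{lemma}

We include in $\mathcal A_n$ the estimate~\eqref{eq:disc} and the event of Lemma~\ref{lem:coarse}, both from the Appendix, and call such sequences of networks \emph{typical}. For a function $u$ on $V\setminus S$, let $[u]$ be the maximum of $|Du|$ over the edges of $G\setminus S$. We extend $u$ to every other point $y\in\overline U$ by its $\alpha'$-average over $B(y)$.

\begin{proposition}\longthmtitle{Local limits}\label{prop:local}
Consider a typical sequence, and sets $S=S_n$ with $|S|\le k$.
\begin{enumerate}
\item[(i)] For large $n$, every $u$ satisfies $[u]\le CR\,\|\Lap_{\alpha'}u\|_\infty$.
\item[(ii)] Let $\Psi\in C^\infty(\overline\Omega)$ have zero normal derivative, and let $R\Lap_{\alpha'}u_n+\sigma(\Delta\Psi)(\cdot/R)\to0$ uniformly on $V\setminus S$. At a site over $x_0$ with profile $(H,\rho,\nu)$, the functions $u_n(x_n+\cdot)-u_n(x_n)$ converge locally uniformly to the $(\rho-\nu)$-harmonic function of slope $\nabla\Psi(x_0)$ that vanishes at $0$.
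\item[(iii)] For each $j$, we have $R^2\lambda_j(G\setminus S)/m\to\sigma\mu_j$. If $u_n$ is a corresponding eigenvector with $\int u_n^2\,d\alpha'=R^{d+2}$, a subsequence of $u_n(R\,\cdot)/R$ converges uniformly to a normalized eigenfunction for $\mu_j$.
\end{enumerate}
\end{proposition}

\subsection{Value and location of the optimal attack}

Let $\kappa(t,x)=\kappa_{\real^d}(t)$ for $x\in\Omega$. For $x\in\partial\Omega$, let $\kappa(t,x)$ be the larger of the values of $\kappa_H(t)$ for the two types of $H$. Define
\[
F_t(x)=\frac{\kappa(t,x)}{\mu}|\nabla\psi(x)|^2-\psi(x)^2,\qquad
\Phi(t)=\max_{\overline\Omega}F_t,\qquad
\Mset(\psi)=\bigcup_{0\le t\le\theta}\{F_t=\Phi(t)\}.
\]
The maximum exists because $F_t$ is upper semicontinuous. It does not depend on $\psi$, by Assumption~\ref{ass:sym}. Since $2|\nabla\psi|^2/\mu-\psi^2$ has mean $1$, we have $\Phi\ge1$.

An attack may divide its budget between clusters and scattered nodes. Accordingly, we put $\Phi^*=\Phi(0)$ if $\theta=0$, and otherwise
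\[
\Phi^*=\Phi(0)+\frac1\theta\sup\Big\{\sum_jt_j\big(\Phi(t_j)-\Phi(0)\big)\ \Big|\ t_j>0,\ \sum_jt_j\le\theta\Big\},
\]
where the families $(t_j)$ are finite and may be empty.

\begin{theorem}\longthmtitle{Solution of the critical node problem}\label{thm:main}
\begin{enumerate}
\item[(i)] W.h.p., $|\Dam(S)|\le C|S|$ for all $S$ with $|S|\le k$.
\item[(ii)] We have $\Dam_k/k\to\Phi^*$ in probability.
\item[(iii)] For every $\eta>0$ there is $\delta>0$ such that the following holds w.h.p. If $|S|\le k$ and $\Dam(S)\ge(1-\delta)\Dam_k$, then, for some choice of $\psi$, all but at most $\eta k$ nodes of $S$ lie within distance $\eta$ of $\Mset(\psi)$.
\end{enumerate}
\end{theorem}

\begin{remark}\longthmtitle{The explicit regime}
If $m\gg\log n$ and $m\gg k$, Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa} give
\[
\min_{|S|\le k}\frac{\lambda_2(G\setminus S)}{\lambda_2(G)}
=1-\frac kn\Big(\max_{\overline\Omega}\Big[\frac2\mu|\nabla\psi|^2-\psi^2\Big]+o(1)\Big).
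\]
Since $\nabla\psi\ne0$ at a maximizer, Lemma~\ref{lem:kappa} also shows that $\Phi^*$ is strictly larger than this maximum whenever $\gamma>0$ or $\theta>0$. For comparison, the criterion of~\cite{KS} corresponds to $\kappa=1$. The expansion for a small spherical hole, which accounts for the readjustment of $\psi$ around the hole, has $\kappa=d/(d-1)$~\cite{FLO}.
\end{remark}

\subsection{Algorithms}

Let $v$ be a Fiedler vector of $G$ of unit Euclidean norm. Following~\cite{WM}, we assign to a node $x$ the score
\[
I(x)=n\Big(\frac1{\lambda_2(G)}\sum_{y\sim x}(v_x-v_y)^2-v_x^2\Big).
\]
Each node can evaluate it from $\lambda_2(G)$, its own entry and those of its neighbors.

For larger budgets, fix an ordering of $V$ and an integer $N$. Choose a grid of side $\varepsilon/i$ with $1\le i\le N$, choose at most $N$ of its cubes, and take an initial segment of the nodes in each chosen cube. Let $\mathcal S_N$ consist of all sets of size at most $k$ obtained in this way. There are at most $N(|V|+1)^N$ of them.

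\begin{theorem}\longthmtitle{Efficient identification}\label{thm:alg}
\begin{enumerate}
\item[(i)] If $\theta=0$, the set $S$ of the $k$ nodes of highest score satisfies $\Dam(S)/\Dam_k\to1$ in probability. If, in addition, $\mu$ is simple, then w.h.p.\ $\Dam(S)=\sum_{x\in S}I(x)+o(|S|)$ uniformly over all sets with $|S|\le k$.
\item[(ii)] For every $\theta<\theta_*$ and $\eta>0$, there is $N$ such that $\max_{S\in\mathcal S_N}\Dam(S)\ge(1-\eta)\Dam_k$ w.h.p.
\end{enumerate}
\end{theorem}

\section{Examples: critical nodes and the nodal set}\label{sec:examples}

We now compare $\Mset(\psi)$ with the nodal set $Z=\{x\in\overline\Omega\mid\psi(x)=0\}$. Domains are understood up to the dilation that gives them unit volume.

\begin{theorem}\longthmtitle{The nodal set rule}\label{thm:nodal}
\begin{enumerate}
\item[(i)] If $\Omega$ is a ball, then $\Mset(\psi)\subset Z$. If also $\gamma=\theta=0$, then $\Mset(\psi)$ is the center.
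\item[(ii)] There is a smooth convex planar domain, with $\mu$ simple, on which $\Mset(\psi)$ is at positive distance from $Z$ for all admissible $\gamma$ and $\theta$.
\item[(iii)] Let $\Omega_0$ be a smooth domain with a simple second eigenvalue and eigenfunction $\psi_0$. Let $x_0\in\Omega_0$ satisfy $\psi_0(x_0)\ne0$ and $\nabla\psi_0(x_0)\ne0$. Given $\gamma,\theta$ and a small $\eta>0$, one can remove a small ellipsoid centered at $x_0$ so that the resulting domain has a simple $\mu$, and $B_\eta(x_0)$ contains $\Mset(\psi)$ and misses $Z$. Moreover, w.h.p., every $S$ with $|S|\le k$ and no node in $B_\eta(x_0)$ has $\Dam(S)\le\eta\Dam_k$.
\end{enumerate}
\end{theorem}

Part (i) is the network counterpart of the simulations on the disk in~\cite{KS}. By part (ii), convexity does not guarantee the rule. By part (iii), protecting a neighborhood of the nodal set can leave exposed nodes that are arbitrarily more harmful.

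\section{Conclusions}\label{sec:conclusions}

We have determined the worst loss of algebraic connectivity in a random geometric graph, the places where it can be inflicted, and efficient ways of finding them. As long as the budget stays below a fixed fraction of the vertex connectivity, the relative loss is of order $k/n$. Beyond the vertex connectivity, it is total. We have not treated the borderline cases $\gamma_\partial=\omega/2$ and $\theta=\theta_*$, nonuniform densities, or multiple eigenvalues outside Assumption~\ref{ass:sym}. We also have no closed form for~\eqref{eq:kappa} unless $\gamma=t=0$. If $\kappa_H$ is nondecreasing in $t$, which we leave open, then $\Phi^*=\Phi(\theta)$.

\section{Appendix}

We use the dilated picture of Section~\ref{sec:eig}. Note that $m\to\infty$ and $R^d=e^{(\gamma+o(1))m}$. Only the first two proofs are probabilistic. After them, we prove that a statement holds w.h.p.\ by excluding a typical sequence of counterexamples, and we pass to subsequences freely.

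\subsection*{Probabilistic estimates}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:profiles}}
Let $\tau=m^{-1/(d+2)}$. Let $\disc(x,r)$ be the sum of $\big|\alpha(K)-|K\cap U|\big|$ over the cubes $K$ of the grid of side $\tau$ that meet $B_r(x)$. We claim that w.h.p.
\begin{equation}\label{eq:disc}
\disc(x,r)\le Cr^d(\tau+1/r)\qquad\text{for all }x\text{ and all }r\ge1 .
\end{equation}
The left side is the maximum of at most $2^{C(r/\tau)^d}$ signed sums $X$. Each satisfies $\Ex e^{\eta mX}\le e^{C\eta^2mr^d}$ for $0<\eta\le1$. Take $\eta=(\tau+1/r)/2$, so that $\eta^2mr^d\ge c((r/\tau)^d+m)$. Then $\disc(x,r)>C_1\eta r^d$ has probability at most $e^{-C_2m}$, where $C_2\to\infty$ as $C_1\to\infty$. A union bound over integer centers and radii of size $O(R)$ gives~\eqref{eq:disc}. In particular $\alpha(B(x))\le C$, so translates of $\alpha$ and $\beta$ have convergent subsequences.

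(i) For $f\in C_c(\real^d)$, put $X_f(x)=\int f(\cdot-x)\,d\alpha-\int_U(e^{f(\cdot-x)}-1)$. Then $\Ex e^{mX_f(x)}=1$, so $X_f(x)>\gamma_H+\eta$ has probability at most $e^{-m(\gamma_H+\eta)}$. For fixed $\eta>0$, an $\eta$-net of $U$ has $O(R^d)$ points. Of these, $O(R^{d-1})=e^{(\gamma_\partial+o(1))m}$ lie within a fixed distance of $\partial U$. We apply the union bound for each $f$ in a countable dense family, each rational $\eta$, and each integer distance. Every limit $\alpha_\infty$ at a site then satisfies
\[
\int f\,d\alpha_\infty-\int_H(e^f-1)\le\gamma_H\qquad\text{for all }f\in C_c(\real^d).
\]
By the variational formula for entropy, $\alpha_\infty$ has a density $\rho$ on $H$ with $\int_Hh(\rho)\le\gamma_H$. A limit of the translates of $\beta$ is dominated by $\alpha_\infty$ and has mass at most $\theta$.

(ii) If $\gamma=0$, this follows from (i). Otherwise, by approximation and a diagonal argument, it suffices to consider countably many $x_0$ (interior ones when $H=\real^d$), densities $\rho=e^f$ with $f\in C_c$ and $\int_Hh(\rho)<\gamma_H$, and neighborhoods $\mathcal O$ of $\rho$ determined by a bounded window containing the support of $f$. For each small rational $\eta$, we must find $y\in B_{\eta R}(Rx_0)$ with $\alpha(y+\cdot)\in\mathcal O$, where $y\in\partial U$ in the half-space case.

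There are $e^{(\gamma_H+o(1))m}$ candidates $y$ with disjoint windows. If the intensity is multiplied by $e^{f(\cdot-y)}$, then w.h.p.\ $\alpha(y+\cdot)\in\mathcal O$ and $X_f(y)\le\int_Hh(\rho)+C\eta$. The likelihood ratio is $e^{mX_f(y)}$. Hence, under the original law, each candidate succeeds with probability at least $\frac12\exp(-m\int_Hh(\rho)-C\eta m)$. For small $\eta$, independence shows that some candidate succeeds w.h.p.

We have used countably many conditions, each valid w.h.p. Let $\mathcal A_n$ impose the first $j_n$ of them, with $j_n\to\infty$ slowly.
\end{proof}

Estimate~\eqref{eq:disc} will cost an error $\tau$ on each dyadic scale. There can be as many as $Cm$ scales, so we need a better estimate on most of them.

A \emph{cell} is a cube of the grid of side $b=1/(d+2)$. Nodes in equal or face-adjacent cells are neighbors. Let $\pi(x)$ be the center of the cell of $x$, and $\ell_p(x)=p\cdot\pi(x)$. For a cube $Q$ made of cells, let $Q^\circ$ be the set of its points at distance at least $1$ from its complement, and put
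\[
E_Q(u,v)=\frac1{2|Q|}\int_Q\int_{B(x)}Du\,Dv\,d\alpha(y)\,d\alpha(x),\qquad
\Gamma_Q(u)_i=\avg_{K\subset Q}\frac{\bar u(K+be_i)-\bar u(K-be_i)}{2b}.
\]
Here $\bar u(K)$ is the mean of $u$ over the nodes of the cell $K$, and $\avg$ denotes an arithmetic mean.

\begin{lemma}\longthmtitle{Coarse-graining}\label{lem:coarse}
There are deterministic $A\in[c,C]$ and $s\in[m^2,e^{C\log^4m}]$ such that the following holds w.h.p. Tile space by cubes $Q$ of side $s$ made of cells, and let $r\ge sm^4$. Among the tiles that meet any given ball of radius $r$ and lie in $U$ at distance more than $2$ from $\partial U$, all but $Cm^{-2}(r/s)^d$ are good. This means that the cells within distance $1$ of $Q$ contain nodes, and that for each $p$ there is $\chi_{Q,p}$, vanishing off $Q^\circ$, with $|\chi_{Q,p}|\le Cs|p|$ and
\begin{equation}\label{eq:good}
|E_Q(u,\ell_p+\chi_{Q,p})-Ap\cdot\Gamma_Q(u)|\le m^{-2}|p|\,E_Q(u)^{1/2}\qquad\text{for all }u .
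\end{equation}
\end{lemma}

\begin{proof}
We adapt the method of~\cite{AS,AKM}, keeping all constants independent of $m$. We first work with the Poisson process on $\real^d$ in which each cell $K$ is independently conditioned on $b^d/2\le\alpha(K)\le2b^d$. Then $|\Gamma_Q(u)|^2\le CE_Q(u)$. By the lattice Poincar\'e inequality, the variance of $u$ over the nodes of a cube $Q$ of side $L$ is at most $CL^2E_Q(u)$. Also $\Gamma_Q(\ell_p)=p$, and $\Gamma_Q(\chi)=0$ when $\chi$ vanishes off $Q^\circ$.

\emph{Step 1: two dual problems.} Let $u_{Q,p}$ minimize $E_Q$ among functions equal to $\ell_p$ off $Q^\circ$. Let $v_{Q,q}$ maximize $2q\cdot\Gamma_Q(v)-E_Q(v)$, so that $E_Q(v_{Q,q},\cdot)=q\cdot\Gamma_Q$. Write their energies as $p\cdot\mathbf A(Q)p$ and $q\cdot\mathbf B(Q)q$, with symmetric matrices. With $w_Q=v_{Q,q}-u_{Q,p}$, we have
\begin{equation}\label{eq:J}
J(Q):=E_Q(w_Q)=p\cdot\mathbf A(Q)p+q\cdot\mathbf B(Q)q-2p\cdot q\ge0 .
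\end{equation}
The bounds above and~\eqref{eq:J} give $c\le\mathbf A,\mathbf B\le C$. Define the flux by $\Pi_Q(u)\cdot e=E_Q(u,\ell_e)$. Then $|\Pi_Q(u)|^2\le CE_Q(u)$ and $\Pi_Q(w_Q)=q-\mathbf A(Q)p$.

Divide $Q$ into equal subcubes $Q'$. Each of $E_Q,\Gamma_Q,\Pi_Q$ is the average of its values on the subcubes, and the functions $u_{Q',p}$ glue to a competitor for $u_{Q,p}$. Hence
\begin{equation}\label{eq:subadd}
\begin{aligned}
\avg E_{Q'}(u_{Q,p}-u_{Q',p})&=p\cdot\big(\avg\mathbf A(Q')-\mathbf A(Q)\big)p,\\
\avg E_{Q'}(v_{Q,q}-v_{Q',q})&=q\cdot\big(\avg\mathbf B(Q')-\mathbf B(Q)\big)q .
\end{aligned}
\end{equation}
Say that a cube has level $i$ if its side is $3^ib$. By the symmetries of the cube, $\Ex\mathbf A$ and $\Ex\mathbf B$ at level $i$ are scalars $A_i$ and $B_i$. They are nonincreasing, by~\eqref{eq:subadd}. The numbers $\Theta_i=A_i-1/B_i$ are nonnegative by~\eqref{eq:J}, and $(A_i-A_j)+(B_i-B_j)\le C(\Theta_i-\Theta_j)$ for $j\ge i$. If $|p|=1$ and $q=A_ip$, then $\Ex J=A_iB_i\Theta_i$ at level $i$.

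\emph{Step 2: contraction.} Let $l=\lceil\log^2m\rceil$, $|p|=1$ and $q=A_ip$. Let $Q$ have level $i+2l$ and side $L$. Let $Q''$ and $Q'$ range over its subcubes of levels $i+l$ and $i$. Put $\Lambda=\Theta_i-\Theta_{i+2l}$, and normalize $w=w_Q$ to have mean zero on $Q$. By~\eqref{eq:subadd},
\begin{equation}\label{eq:close}
\Ex\avg E_{Q'}(w-w_{Q'})\le C\Lambda .
\end{equation}
The vectors $\Pi_{Q'}(w_{Q'})=(A_i-\mathbf A(Q'))p$ are bounded and centered, and each is independent of all but $C$ of the others. Therefore
\[
\Ex\avg|\Pi_{Q''}(w)|^2\le C(\Lambda+3^{-l}).
\]

Let $\zeta\ge0$ equal $1$ on the concentric cube of side $L/2$ and vanish off that of side $3L/4$, with $|\nabla^j\zeta|\le CL^{-j}$ for $j\le2$. Then $E_Q(w,(\zeta\circ\pi)w)=0$. We expand this identity using
\[
D((\zeta\circ\pi)w)(x,y)=\zeta(\pi(y))\,Dw+w(x)\,D(\zeta\circ\pi).
\]
For $x\in Q''$, we have $D(\zeta\circ\pi)=D\ell_e+O(3^{-l}/L)$, where $e$ is $\nabla\zeta$ at the center of $Q''$. We replace $w(x)$ by its mean on $Q''$, and apply the Poincar\'e inequality on $Q''$ and on $Q$. For the central cube $Q_0$ of side $L/3$, this gives
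\[
E_{Q_0}(w)\le CJ(Q)^{1/2}\big(\avg|\Pi_{Q''}(w)|^2\big)^{1/2}+C3^{-l}J(Q).
\]
By~\eqref{eq:close}, the left side has expectation at least $c\Theta_i-C\Lambda$. Moreover, $\Ex J(Q)\le\Ex J(Q')\le C\Theta_i\le C$. Young's inequality yields $\Theta_i\le C(\Lambda+3^{-l})$, and so
\[
\Theta_{i+2l}\le(1-c)\Theta_i+3^{-l}.
\]
Iterating $l$ times gives $\Theta_{2l^2}\le Ce^{-cl}$, which is smaller than any fixed power of $1/m$.

\emph{Step 3: conclusion.} Take $s=3^{2l^2}b$, $A=A_{2l^2}$ and $q=Ap$. By Markov's inequality, $J(Q)\le m^{-4}|p|^2$ for all $p$, except with probability $m^{-4}$. Then~\eqref{eq:good} holds with $\chi_{Q,p}=u_{Q,p}-\ell_p$, because its left side equals $|E_Q(u,w_Q)|$. The bound on $\chi_{Q,p}$ is the maximum principle.

For the original process, the conditioning fails within distance $1$ of $Q$ with probability at most $Cs^de^{-cm}\le m^{-4}$. Thus $Q$ is good outside an event of probability $2m^{-4}$, determined by the nodes within distance $2$ of $Q$. Apply Hoeffding's inequality to $2^d$ families of nonadjacent tiles. The stated count fails for a given ball with probability at most $C\exp(-cm^{-4}(r/s)^d)\le Ce^{-cm^4}$. A union bound over $e^{Cm}$ integer centers and radii completes the proof.
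\end{proof}

\subsection*{Local limits}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:potential}, uniqueness}
\emph{Step 1: the survivors are connected.} Let $\omega_H=\omega$ if $H=\real^d$, and $\omega_H=\omega/2$ otherwise. Since $d\ge2$, we have $\gamma_H/\omega_H\le h(2\theta_*/\omega)$. On a set of volume $\omega_H$, Jensen's inequality therefore gives $\rho$ a mass of at least $\theta_*$. Hence
\begin{equation}\label{eq:mass}
\int_Ya\ge\theta_*-\theta>0\qquad\text{whenever }Y\subset H,\ |Y|\ge\omega_H .
\end{equation}
In particular this applies to $B(x)\cap H$ for every $x\in H$.

Choose coordinates in which $H$ is $\real^d$ or $\{x_d\ge0\}$. For $z\in\mathbb Z^d\cap H$, let $H_z=H\cap B_d(z)$. Since $h(\rho)\ge c\min\{|\rho-1|,|\rho-1|^2\}$ and $\nu$ is integrable,
\begin{equation}\label{eq:l2}
\sum_z\Big(\int_{H_z}|a-1|\Big)^2<\infty .
\end{equation}
Join two points of the support of the measure $a$ when their distance is less than $1$. By~\eqref{eq:l2}, all sufficiently distant support points belong to one component. Any other component is compact. Take points $x_\pm$ of it that maximize $\pm y_1$. The half-balls $\{y\in B(x_\pm)\cap H\mid\pm(y-x_\pm)_1>0\}$ are disjoint, miss the support, and have total volume at least $\omega_H$. This contradicts~\eqref{eq:mass}. So the support has only one component.

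It remains to show that an $a$-harmonic function $\chi$ of slope $0$ is constant.

\emph{Step 2: the case $a=1$.} We use the classical argument for the Choquet--Deny theorem. The function $\chi$ has bounded increments, so the mean value property makes it Lipschitz. For a tangent vector $e$, let $M=\sup_xD\chi(x,x+e)$. Translate $\chi$ along a maximizing sequence and subtract constants. A subsequence converges to a harmonic function of slope $0$ on a half-space or on $\real^d$, whose $e$-difference attains its maximum $M$. By the mean value property this difference is constant, and the slope forces $M=0$. The same holds for $-\chi$, so $\chi$ is invariant under tangent translations. This settles the case $H=\real^d$.

On a half-space, $\chi$ depends only on $x_d$. By compactness and the case of $\real^d$, its oscillation on $[t,t+1]$ tends to $0$ as $t\to\infty$. By the maximum principle, this equals its oscillation on $[0,t+1]$. So $\chi$ is constant.

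\emph{Step 3: general $a$.} Let $\|\varphi\|_*^2=\sum_z(\operatorname{osc}_{H_z}\varphi)^2$, and let $\bar\varphi(x)$ be the Lebesgue average of $\varphi$ on $B(x)\cap H$. Write $E_1,\Lap_1$ for the objects associated with Lebesgue measure on $H$. The Poincar\'e inequality for $E_1$ on balls of fixed radius gives
\begin{equation}\label{eq:smooth}
\|\varphi-\bar\varphi\|_{L^2}+\|\bar\varphi\|_*\le CE_1(\varphi)^{1/2}.
\end{equation}
Put $f=\Lap_1\chi$. Since $\Lap_a\chi=0$,
\[
f(x)=\int_{B(x)\cap H}D\chi\,(a(y)-1)\,dy=\int_{B(x)\cap H}D\chi\,(a(x)a(y)-1)\,dy .
\]
By the first formula and~\eqref{eq:l2}, $\sum_z\sup_{H_z}f^2<\infty$. The second has an antisymmetric integrand, so~\eqref{eq:l2} gives $|\int f\bar\varphi|\le C\|\bar\varphi\|_*$ for $\varphi\in C_c(H)$. With~\eqref{eq:smooth}, we obtain $|\int f\varphi|\le CE_1(\varphi)^{1/2}$.

The Riesz theorem now provides $\chi_0\in L^2_{\rm loc}$ with $E_1(\chi_0)<\infty$ and $\Lap_1\chi_0=f$. Since $\chi_0(x)=\bar\chi_0(x)+f(x)/|B(x)\cap H|$, it has a continuous version with $\|\chi_0\|_*<\infty$. By the Cauchy--Schwarz inequality, $\chi_0$ has slope $0$. Step~2 shows that $\chi-\chi_0$ is constant, and hence $\|\chi\|_*<\infty$.

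Let $\zeta_j$ be a standard cutoff between the radii $j$ and $2j$, and let $c_j$ be the mean of $\chi$ on that annulus in $H$. The Poincar\'e inequality on annuli shows that $\chi_j=\zeta_j(\chi-c_j)$ satisfies $\|\chi_j-\chi\|_*\to0$. The form $E_a$ is continuous for $\|\cdot\|_*$, and $E_a(\chi,\chi_j)=0$. Thus $E_a(\chi)=0$. By Step~1, $\chi$ is constant on the support of $a$. By~\eqref{eq:mass} and the equation, it is constant on $H$.
\end{proof}

\begin{lemma}\longthmtitle{Consistency on every scale}\label{lem:consistency}
Along a typical sequence, for large $n$ and $|S|\le k$, we have $\alpha'(B(y))\ge c$ for $y\in\overline U$, and graph distances in $G\setminus S$ are at most $C(1+|x-y|)$. Hence every $u$ with $[u]\le1$ is within $C$ of a $C$-Lipschitz function $\tilde u$ on $\real^d$. Let $1\le r\le CR$, and let $\varphi\in C_c^2(B_r(x))$ satisfy $|\nabla\varphi|+r|\nabla^2\varphi|\le1$. For any such $\tilde u$,
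\begin{align}
\Big|\sigma\int_U\nabla\tilde u\cdot\nabla\varphi-\int\varphi\,\Lap_{\alpha'}u\,d\alpha'\Big|&\le Cr^d(\tau+1/r),\label{eq:crude}\\
\Big|\int_U\nabla\tilde u\cdot\nabla\varphi\Big|&\le Cr^d\big(m^{-2}+r\|\Lap_{\alpha'}u\|_\infty\big)\quad\text{if }r\ge sm^4.\label{eq:fine}
\end{align}
\end{lemma}

\begin{proof}
The mass bound follows from Lemma~\ref{lem:profiles}(i) and~\eqref{eq:mass}. Points of $\overline U$ are joined in $\overline U$ by curves of length at most $C|x-y|$. It is thus enough to bound the graph distance between surviving nodes $x_n,y_n$ with $|x_n-y_n|\le3$. Suppose it tends to infinity, and pass to a profile at $x_n$. By Step~1 above, the two limit positions are joined by a finite chain through the support of $a$, with steps shorter than $1$. Each support point is a limit of surviving nodes, which gives a contradiction. We may then take $\tilde u(x)=\min_{y\in V\setminus S}(u(y)+C|x-y|)$.

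Since $\beta$ has bounded mass,~\eqref{eq:disc} also holds for $\alpha'$, and we use $\disc$ for that measure here. If $f$ is bounded by $C$ and $C$-Lipschitz near $B(y)$, comparison cube by cube gives
\[
\Big|\int_{B(y)}f\,d\alpha'-\int_{B(y)\cap U}f\Big|\le C\big(\tau+\disc(y,1)\big).
\]
The integral of the right side over $y\in B_{r+1}(x)$, against $\alpha'$ or Lebesgue measure, is at most $Cr^d(\tau+1/r)$. The part of this ball within distance $1$ of $\partial U$ has mass $O(r^{d-1})$ for both measures. Also, $\int_{B(y)}D\varphi(y,z)\,dz=O(1/r)$ by symmetry. Therefore
\[
|E_{\alpha'}(u-\tilde u,\varphi)|\le C\int|\Lap_{\alpha'}\varphi|\,d\alpha'\le Cr^d(\tau+1/r).
\]
In $E_{\alpha'}(\tilde u,\varphi)$, we replace the two copies of $\alpha'$ by Lebesgue measure on $U$, one at a time, with the same error. Up to $O(r^{d-1})$, the result is
\[
\frac12\int_0^1\!\int_{B(0)}\int_U\big(z\cdot\nabla\tilde u(y+tz)\big)\big(z\cdot\nabla\varphi(y+tz)\big)\,dy\,dz\,dt
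=\sigma\int_U\nabla\tilde u\cdot\nabla\varphi+O(r^{d-1}).
\]
This proves~\eqref{eq:crude}.

For~\eqref{eq:fine}, call a tile usable if it is good, lies in $U$, and is at distance more than $2$ from $S\cup\partial U$. Among the tiles meeting $U\cap B_{2r}(x)$, the number that are not usable is at most
\[
Cm^{-2}(r/s)^d+Cm+C(r/s)^{d-1}\le Cm^{-2}(r/s)^d .
\]
Let $p_Q$ be $\nabla\varphi$ at the center of $Q$, and let $\varphi^\sharp=\varphi\circ\pi+\sum_{Q\text{ usable}}\chi_{Q,p_Q}$. On edges starting in a usable tile, $D\varphi^\sharp=D(\ell_{p_Q}+\chi_{Q,p_Q})+O(s/r)$. Moreover, $\Gamma_Q(u)=|Q|^{-1}\int_Q\nabla\tilde u+O(1/s)$, since both sides reduce to boundary terms. By~\eqref{eq:good},
\[
|Q|\,E_Q(u,\varphi^\sharp)=A\int_Q\nabla\tilde u\cdot\nabla\varphi+O(m^{-2}|Q|).
\]
On edges starting in any other tile, $|D\varphi^\sharp|\le C$. Summing over tiles gives
\[
E_{\alpha'}(u,\varphi^\sharp)=A\int_U\nabla\tilde u\cdot\nabla\varphi+O(m^{-2}r^d).
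\]
The left side equals $\int\varphi^\sharp\Lap_{\alpha'}u\,d\alpha'$, and $|\varphi^\sharp|\le Cr$. This proves~\eqref{eq:fine}.
\end{proof}

\begin{proof}\longthmtitle{Proof of Proposition~\ref{prop:local}}
We first prove (ii) under the additional hypothesis $[u_n]\le C$.

\emph{Step 1: compactness.} Translate $x_n$ to $0$, and normalize $u_n(0)=0$. The functions $u_n$ are locally bounded. Along a subsequence, $u_n\alpha'$ therefore converges to a measure which is absolutely continuous with respect to $a$, and which gives no mass to spheres. By~\eqref{eq:mass}, the $\alpha'$-averages of $u_n$ over $B(y)$ converge, locally uniformly in $y$, to a continuous function $w$. Since $\Lap_{\alpha'}u_n\to0$ uniformly, $u_n$ has the same limit. Hence $w$ is $a$-harmonic. We must identify its slope.

\emph{Step 2: a dipole test function.} Fix $r\ge1$. Let $x\in\overline U$, and let $f\in C^1(\overline U)$ have mean zero and support in $B_{2r}(x)$, with $|f|+r|\nabla f|\le r^{-d-1}$. The Neumann problem $-\Delta\varphi=f$ on $U$ has a solution with the classical dipole decay
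\begin{equation}\label{eq:dipole}
|\nabla^i\varphi(y)|\le C(r+|y-x|)^{1-d-i},\qquad i=0,1,2 .
\end{equation}
We recall why. The energy estimate gives $\|\nabla\varphi\|_{L^2}\le Cr^{-d/2}$. For $t\ge Cr$, let $v$ solve $\int_U\nabla v\cdot\nabla\zeta=\int_{U\setminus B_t(x)}\nabla\varphi\cdot\nabla\zeta$ for all $\zeta\in H^1(U)$. In $B_t(x)$, it is harmonic with zero normal derivative. Thus $|\nabla v|\le Ct^{-d/2}\|\nabla v\|_{L^2}$ in $B_{t/2}(x)$, and
\[
\|\nabla\varphi\|_{L^2(U\setminus B_t(x))}^2=\int_Ufv\le Ct^{-d/2}\|\nabla\varphi\|_{L^2(U\setminus B_t(x))}.
\]
Schauder estimates~\cite{GT} now give~\eqref{eq:dipole} for $i=1,2$. Integration from a point at distance of order $R$ from $x$ gives it for $i=0$.

Using a dyadic partition of unity and extension across $\partial U$, write $\varphi=\sum_j\varphi_j$ on $U$. Here $\varphi_j\in C_c^2(B_{r_j}(x))$, $r_j=2^jr\le CR$, and $|\nabla^i\varphi_j|\le Cr_j^{1-d-i}$.

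\emph{Step 3: summation over scales.} Since $\|\Lap_{\alpha'}u_n\|_\infty\le C/R$, we have $\int|\varphi_j\Lap_{\alpha'}u_n|\,d\alpha'\le Cr_j/R$. We use~\eqref{eq:fine} on the scales $sm^4\le r_j\le R/m$, of which there are at most $Cm$. We use~\eqref{eq:crude} on the remaining scales, of which there are at most $C\log^4m$. Since $\int_Uf\tilde u_n=\int_U\nabla\tilde u_n\cdot\nabla\varphi$, this yields
\[
\Big|\int_Uf\tilde u_n-\frac1\sigma\int\varphi\,\Lap_{\alpha'}u_n\,d\alpha'\Big|\le C\Big(\frac1m+\tau\log^4m+\frac1r\Big).
\]
Let $\Psi_R=R\Psi(\cdot/R)$. Since $\int|\varphi|\,d\alpha'\le CR$, we may replace $\sigma^{-1}\Lap_{\alpha'}u_n$ by $-\Delta\Psi_R$ at a cost $o(1)$. By~\eqref{eq:disc}, replacing $\alpha'$ by Lebesgue measure then costs at most $CR^{-1}\sum_j(\tau r_j+1)=o(1)$. Finally, $-\int_U\varphi\,\Delta\Psi_R=\int_Uf\Psi_R$. Hence, uniformly in $x$ and $f$,
\[
\Big|\int_Uf\,(\tilde u_n-\Psi_R)\Big|\le C/r+o(1).
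\]
For $|x-y|\le r$, take $f=c(\zeta_x-\zeta_y)/r$, where $\zeta_x$ is a smooth bump on $U\cap B_r(x)$ of unit mass. For large $n$, the averages of $\tilde u_n-\Psi_R$ against $\zeta_x$ and $\zeta_y$ differ by at most $C$. These averages are within $Cr$ of the point values. A chain of $O(r)$ such steps gives
\[
|D(\tilde u_n-\Psi_R)(x,y)|\le Cr\qquad\text{for }|x-y|\le r^2 .
\]
As $r$ is arbitrary, we conclude that
\begin{equation}\label{eq:sqrt2}
|Dw(x,y)-\nabla\Psi(x_0)\cdot(y-x)|\le C(1+|x-y|)^{1/2}.
\end{equation}
So $w$ has the required slope. By uniqueness, the whole sequence converges.

\emph{Step 4: proof of (i).} If (i) fails, there are sets $S_n$ and functions $u_n$ with $[u_n]=1$ and $R\|\Lap_{\alpha'}u_n\|_\infty\to0$. Apply Steps~1--3 with $\Psi=0$, at an edge on which $|Du_n|=1$. The limit has slope $0$, so it is constant. This contradicts locally uniform convergence. Part (i) in turn removes the additional hypothesis from (ii).

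\emph{Step 5: proof of (iii).} Let $\hat\lambda_j=R^2\lambda_j(G\setminus S)/m$. For smooth $\Psi$, the bounds~\eqref{eq:disc} and~\eqref{eq:crude} at scale $CR$ give
\[
R^{-d}E_{\alpha'}(\Psi_R)\to\sigma\int_\Omega|\nabla\Psi|^2,\qquad R^{-d-2}\int\Psi_R^2\,d\alpha'\to\int_\Omega\Psi^2 .
\]
The min-max principle yields $\limsup\hat\lambda_j\le\sigma\mu_j$. Now scale the first $j$ orthogonal eigenvectors to have maximum modulus $R$. By (i), each has $[u]\le C$. Thus, along a subsequence, the functions $u(R\,\cdot)/R$ converge uniformly to nonzero, mutually orthogonal Lipschitz functions. By~\eqref{eq:crude}, these are weak Neumann eigenfunctions with eigenvalues $\lim\hat\lambda_i/\sigma$, $i\le j$. Hence $\liminf\hat\lambda_j\ge\sigma\mu_j$, and (iii) follows.
\end{proof}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:potential}, existence and continuity}
Up to a rigid motion, every profile occurs at a site. Indeed, Lemma~\ref{lem:profiles}(ii) provides a site with limit $\rho$. From each cube $K\subset B_{1/\delta}(x_n)$ of the grid of side $\delta$, remove $\lfloor m\int_{K-x_n}\nu\rfloor$ nodes, or all of them if there are fewer, and stop if the budget runs out. If $\delta\to0$ slowly enough, then $\beta(x_n+\cdot)\to\nu$ and $|S|/m\to\int\nu$. We call this \emph{planting} $\nu$.

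By linearity, we may assume $|\xi|=1$. Choose $\Psi$ with zero normal derivative and $\nabla\Psi(x_0)=\xi$; one choice serves all profiles on $H$. Since $G\setminus S$ is connected, we can solve $R\Lap_{\alpha'}u_n=-\sigma(\Delta\Psi)(\cdot/R)+c_n$, where $c_n$ makes the right side have mean zero. We have $c_n\to0$ because $\int_\Omega\Delta\Psi=0$. Proposition~\ref{prop:local}(ii) produces $w_a$, and~\eqref{eq:sqrt2} gives~\eqref{eq:sqrt}. Running this argument on one fixed domain shows that $C$ depends only on $d,\gamma,\theta$.

If $a_i\to a$ in $L^1_{\rm loc}$, then~\eqref{eq:sqrt},~\eqref{eq:mass} and the mean value property make the functions $w_{a_i}$ locally equicontinuous. Modulo constants, every limit is $a$-harmonic of slope $\xi$, and so equals $w_a$.
\end{proof}

\begin{proof}\longthmtitle{Proof of Lemma~\ref{lem:kappa}}
Boundedness follows from~\eqref{eq:sqrt}, since $\rho$ has bounded mass on unit balls. Take $\xi=e_1$ and $\ell(x)=x_1$. If $\gamma=0$, then $\rho=1$ and $w_\rho=\ell$. Thus $g_{1,0}\le2$, with equality at distance at least $1$ from $\partial H$.

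Now let $H=\real^d$. Suppose that $1/2\le a\le2$ and that $a-1$ has compact support. The Riesz theorem gives a function $\chi$ of finite energy with
\[
E_a(\chi,\varphi)=(E_1-E_a)(\ell,\varphi)
\]
for all $\varphi$ in the energy closure of $C_c$. Then $\ell+\chi$ is $a$-harmonic, and $\|\chi\|_*<\infty$ as in the uniqueness proof. Hence $w_a=\ell+\chi$. For $\rho=1$, $a=1-\nu$ and $t=\int\nu$, symmetrization gives
\[
\sigma\int g_{1,\nu}\,\nu=(E_1-E_a)(\ell,\ell+\chi)=2\sigma t-E_\nu(\ell)+E_a(\chi).
\]
Spreading $\nu$ over a large ball makes $E_\nu(\ell)$ arbitrarily small, so $\kappa_{\real^d}(t)\ge2$. Next take $\nu=\frac12$ on $B_\delta(0)$ and $\nu=0$ elsewhere. Then $E_\nu(\ell)\le C\delta^2t^2$. Testing with a fixed $\varphi\in C_c$ equal to $\ell$ on $B_2(0)$ gives $E_a(\chi)\ge ct^2$. Thus $\kappa_{\real^d}(t)\ge2+ct$ for small $t$.

Finally, let $\gamma>0$. Take $\rho=3/2$ for $1-\delta<|y|<1$, $\rho=1/2$ for $1<|y|<1+\delta$, and $\rho=1$ elsewhere. This is admissible for small $\delta$. The function $\Lap_\rho\ell$ is supported in $B_3(0)$ and is $O(\delta)$. At each $x\ne0$ it is $o(\delta)$, because the two shells cancel to first order. Its $L^2$ norm is therefore $o(\delta)$, and it is odd. By the Poincar\'e inequality, $w_\rho=\ell+\chi$ with $E_\rho(\chi)^{1/2}=o(\delta)$. Since $\int_{B(0)}y_1\rho=0$,
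\[
\sigma g_{\rho,0}(0)\ge\int_{B(0)}y_1^2\rho+2\int_{B(0)}y_1\big(\chi-\bar\chi(0)\big)\rho\ge2\sigma+c\delta-o(\delta).
\]
Hence $\kappa_{\real^d}(0)>2$.
\end{proof}

\subsection*{The main theorems}

\begin{proof}\longthmtitle{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: the damage as a sum over removed nodes.} Let $|S|\le k$, and let $\lambda,\lambda'$ be the second eigenvalues of $\Lap_\alpha,\Lap_{\alpha'}$. Let $\mathcal E,\mathcal E'$ be spanned by their eigenvectors with indices $j$ such that $\mu_j=\mu$. Take a Fiedler vector $u'$ of $G\setminus S$ with $\int u'^2\,d\alpha'=R^{d+2}$, extended as usual. Let $u$ be its projection onto $\mathcal E$ in $L^2(\alpha)$. By Proposition~\ref{prop:local}(iii), along a subsequence both functions equal $R\psi(\cdot/R)+o(R)$ uniformly, for the same $\psi$. So Proposition~\ref{prop:local}(ii) applies to both with $\Psi=\psi$.

We have $E_\alpha(u,u')=E_\alpha(u)\ge\lambda\int uu'\,d\alpha$, while $E_{\alpha'}(u,u')=\lambda'\int uu'\,d\alpha'$. Subtracting,
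\begin{equation}\label{eq:exact}
(\lambda-\lambda')\int uu'\,d\alpha'\le\frac12\iint_{|x-y|<1}Du\,Du'\,d(\alpha+\alpha')(y)\,d\beta(x)-\lambda\int uu'\,d\beta .
\end{equation}
Define
\[
T(x)=\frac1{2\sigma\mu}\int_{B(x)}Du\,Du'\,d(\alpha+\alpha')-\psi(x/R)^2 ,
\]
which is uniformly bounded by Proposition~\ref{prop:local}(i). We have $n=mR^d$, $\lambda\sim\sigma\mu R^{-2}$ and $\int uu'\,d\alpha'\sim R^{d+2}$. Multiplying~\eqref{eq:exact} by $m/(\sigma\mu)$ therefore gives
\begin{equation}\label{eq:upper}
\Dam(S)\le\sum_{x\in S}T(x)+o(|S|).
\end{equation}
Alternatively, let $u$ be a Fiedler vector of $G$, normalized in the same way, and let $u'$ be its projection onto $\mathcal E'$ in $L^2(\alpha')$. This reverses~\eqref{eq:exact}. With $T$ and $\psi$ belonging to this second pair,
\begin{equation}\label{eq:lower}
\Dam(S)\ge\sum_{x\in S}T(x)-o(|S|).
\end{equation}
These two bounds prove (i). For either pair, at a site over $x_0$ with profile $(H,\rho,\nu)$, Proposition~\ref{prop:local}(ii) gives
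\begin{equation}\label{eq:T}
T(x_n+\cdot)\to\mu^{-1}|\nabla\psi(x_0)|^2g_{\rho,\nu}-\psi(x_0)^2\qquad\text{locally uniformly}.
\end{equation}
Here $g_{\rho,\nu}$ is taken in the direction of $\nabla\psi(x_0)$, which is tangent by the Neumann condition.

\emph{Step 2: upper bound.} We decompose $S$ as in~\cite{Lions}. Successively choose sites $x_n^j$, over points $x^j$, whose distances from all earlier sites tend to infinity. Choose each so that its removed density $\nu_j$ has at least half the largest possible mass in $B(0)$, and stop if that largest mass is zero. Pass to a diagonal subsequence. The masses $t_j=\int\nu_j$ satisfy $\sum t_j\le\theta$, so they tend to $0$ if there are infinitely many. Consequently, every site whose distance from each $x_n^j$ tends to infinity has $\nu=0$.

Let $L_n\to\infty$ slowly. Call a node of $S$ \emph{clustered} if it lies in $B_{L_n}(x_n^j)$ for some $j\le L_n$, and \emph{scattered} otherwise. If $\theta=0$, all nodes are scattered. If $\theta>0$, there are $(\sum t_j+o(1))m$ clustered nodes. By~\eqref{eq:T} and~\eqref{eq:kappa}, they contribute at most $m\sum t_jF_{t_j}(x^j)+o(m)$ to the sum in~\eqref{eq:upper}. For scattered nodes $y_n$ with $y_n/R\to y$,~\eqref{eq:T} gives
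\begin{equation}\label{eq:scattered}
\limsup T(y_n)\le F_0(y).
\end{equation}
Since $\Phi(0)>0$ and $|S|\le k$, we obtain
\begin{equation}\label{eq:final}
\limsup\frac{\Dam(S)}k\le\sum_j\frac{t_j}\theta F_{t_j}(x^j)+\Big(1-\sum_j\frac{t_j}\theta\Big)\Phi(0)\le\Phi^*,
\end{equation}
where the sums are empty if $\theta=0$.

\emph{Step 3: lower bound.} Pass to a subsequence along which the rescaled Fiedler vectors of $G$ converge to some $\psi$. Fix $\eta>0$ and a finite family $(t_j)$ that attains $\Phi^*$ up to $\eta$. For each $j$, choose a point $x^j$ and a profile of removed mass $t_j$ that attain $\Phi(t_j)$ up to $\eta$. By continuity of $\psi$ and $\nabla\psi$, we may take the points distinct, moving them along $\partial\Omega$ in the half-space case. Orient each profile according to $\nabla\psi(x^j)$, and realize its density $\rho_j$ by Lemma~\ref{lem:profiles}(ii).

Similarly, choose $H$, $\rho$, a marked point $z\in H$ and $y\in\overline\Omega$ such that
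\[
\mu^{-1}|\nabla\psi(y)|^2g_{\rho,0}(z)-\psi(y)^2>\Phi(0)-\eta ,
\]
where $y\in\partial\Omega$ if $H$ is a half-space. By the continuity in Lemma~\ref{lem:potential}, we may replace $\rho$ by a convex combination with $1$, and so assume $\inf\rho>0$. We may also take $z$ in the interior of $H$. Choose points $y^1,y^2,\ldots$ near $y$ with the same properties, distinct from one another and from the $x^j$. Realize $\rho$, suitably oriented, at a site over each.

Let $1/\delta$ be a large integer. Plant each $\nu_j$ using the grid of side $\delta$. At each of the sites over $y^1,\ldots,y^{\delta^{-d-1}}$, take the grid cube containing the marked point, and divide the rest of the budget as evenly as possible among these cubes. This can be done for large $n$, since each cube contains at least $c\delta^dm$ nodes and must supply at most $\delta^{d+1}k+1$.

Now let $\delta\to0$ slowly. The removed mass at each site of the second kind tends to $0$. By~\eqref{eq:T}, the nodes removed there have $T\ge\Phi(0)-\eta-o(1)$. The $j$th planted cluster contributes at least $mt_j(\Phi(t_j)-\eta)-o(m)$ to the sum of $T$. Thus~\eqref{eq:lower} gives $\liminf\Dam(S)/k\ge\Phi^*-2\eta$. This proves (ii).

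\emph{Step 4: location.} If (iii) fails, there is a typical sequence of sets that violate its conclusion for a fixed $\eta$ and satisfy $\Dam(S)/k\to\Phi^*$. Equality then holds in~\eqref{eq:final}. This forces $F_{t_j}(x^j)=\Phi(t_j)$, so $x^j\in\Mset(\psi)$ for every $j$. By~\eqref{eq:scattered} and upper semicontinuity, scattered nodes $y$ with $y/R$ at distance at least $\eta$ from $\Mset(\psi)$ have $T\le\Phi(0)-c$ for large $n$. Equality allows only $o(k)$ of them. So all but $o(k)$ nodes of $S$ are within the required distance, a contradiction.
\end{proof}

\begin{proof}\longthmtitle{Proof of Theorem~\ref{thm:alg}}
(i) In~\eqref{eq:lower}, take $u=R\sqrt n\,v$. For $S=\emptyset$, we have $T=I+o(1)$ uniformly on $V$, since $\lambda_2(G)\sim m\sigma\mu R^{-2}$. When $\theta=0$, all profiles have $\nu=0$, so the limits in~\eqref{eq:T} do not depend on $S$. Hence $T=I+o(1)$ uniformly on $V$ for every $S$ with $|S|\le k$.

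Step~3 above provides $k$ nodes with $I\ge\Phi(0)-\eta-o(1)$. The $k$ highest scores satisfy the same bound, and~\eqref{eq:lower} shows that these nodes are asymptotically optimal. If $\mu$ is simple, the two pairs in Step~1 have the same $\psi$ up to sign. Then $T=I+o(1)$ in~\eqref{eq:upper} as well, which proves the additive formula.

(ii) Otherwise there are a typical sequence and $N_n\to\infty$ such that no set in $\mathcal S_{N_n}$ reaches $(1-\eta)\Dam_k$. For fixed $\delta$, the construction in Step~3 uses a bounded number of cubes of one grid, and prescribes only how many nodes to take from each. Since $\delta$ may tend to $0$ as slowly as we wish, the construction can be carried out within $\mathcal S_{N_n}$. It comes arbitrarily close to $\Phi^*$, a contradiction.
\end{proof}

\begin{proof}\longthmtitle{Proof of Theorem~\ref{thm:nodal}}
We return to the undilated domain.

(i) On a ball centered at $0$, we have $\psi(x)=c\int_{\mathbb S^{d-1}}(e\cdot z)\sin(\sqrt\mu\,x\cdot z)\,dz$ for a unit vector $e$. Differentiation and the Cauchy--Schwarz inequality give $|\nabla\psi(x)|<|\nabla\psi(0)|$ for $x\ne0$. Since $\psi(0)=0$, the center is the only possible interior maximizer of $F_t$. On the boundary, $\psi$ is a multiple of $e\cdot x$ and its gradient is tangential. So $F_t$ is largest there on the equator, which lies in $Z$. If $\gamma=\theta=0$, then $\kappa=2$ everywhere, and only the center remains.

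(ii) Consider the unit sector of angle $\pi/4$, and let $J_i$ denote the Bessel functions. Eigenfunctions that depend on the angle have eigenvalues larger than $16$, while the first positive zero of $J_1$ is less than $4$. Hence $\mu$ is simple, $\psi=cJ_0(\sqrt\mu|x|)$, and $|\nabla\psi|^2/\mu=c^2J_1(\sqrt\mu|x|)^2$. The nodal set is the arc corresponding to the first zero $j$ of $J_0$. There, $(J_1^2)'(j)=-2J_1(j)^2/j<0$, while $J_0^2$ vanishes to second order. A point $y$ on a straight side, slightly closer to the vertex than $Z$, therefore satisfies
\begin{equation}\label{eq:sector}
\frac2\mu\Big(|\nabla\psi(y)|^2-\sup_{Z'}|\nabla\psi|^2\Big)>\psi(y)^2
\end{equation}
for some neighborhood $Z'$ of $Z$.

Round the three corners on a small scale, keeping the domain convex. These domains are uniformly Lipschitz, so their Neumann eigenvalues converge to those of the sector~\cite{Henrot}. By elliptic regularity, the eigenfunctions converge uniformly, and in $C^1$ away from the corners. Thus $\mu$ stays simple, the nodal set stays well inside $Z'$, and~\eqref{eq:sector} persists. Since $y$ is a boundary point, $\kappa(t,y)\ge\kappa(t,x)\ge2$ for all $x$ and $t$. So~\eqref{eq:sector} gives $F_t(y)>\sup_{Z'}F_t$, and $\Mset(\psi)$ misses $Z'$.

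(iii) Let $\xi=\nabla\psi_0(x_0)$, and let $K$ be a closed oblate ellipsoid centered at $0$ with short axis along $\xi$. Consider the harmonic function outside $K$ with zero normal derivative whose gradient differs from $\xi$ by an $L^2$ field. By the classical solution of this problem~\cite{Milton}, it equals $\xi\cdot y/(1-N_K)$ on $\partial K$, up to a constant. The depolarization factor $N_K$ tends to $1$ as $K$ flattens. Given $M$, we can therefore fix $K$ so that the gradient exceeds $M$ in norm at some exterior point $y_*$.

Let $\Omega_\delta=\Omega_0\setminus(x_0+\delta K)$. As $\delta\to0$, these domains have uniformly bounded extension operators into $H^1(\Omega_0)$. Hence their Neumann eigenvalues converge to those of $\Omega_0$, and the second is eventually simple. The weak eigenvalue equation for $\psi_0$ on $\Omega_\delta$ has a residual given by an integral over the hole, which is $O(\delta^{d/2})$ in the dual of $H^1$. By simplicity, the second eigenfunctions satisfy
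\[
\|\psi_\delta-\psi_0\|_{H^1(\Omega_\delta)}=O(\delta^{d/2}).
\]
The convergence is in $C^1$ away from $x_0$, by local regularity. It is also uniform on $\Omega_\delta$, by Moser iteration. Indeed, the Sobolev constants are uniform, and a cutoff near the hole turns the boundary residual into a divergence term that is small in $L^{2d}$ and a source that is small in $L^{3d/4}$.

The fields $(\nabla\psi_\delta-\nabla\psi_0)(x_0+\delta\,\cdot)$ are bounded in $L^2$. Passing to the limit in the weak equation shows that $\nabla\psi_\delta(x_0+\delta\,\cdot)$ converges to the gradient of the exterior solution above. By interior regularity, it does so at $y_*$. Thus, for small $\delta$, we have $\Phi(t)\ge cM^2-C$ for all $t$, while $F_t\le C$ outside $B_{\eta/2}(x_0)$. These constants do not depend on $K$.

For large $M$, it follows that $\Mset(\psi)\subset B_\eta(x_0)$. This ball misses $Z$ when $\eta$ is small, by uniform convergence. If $S$ has no node in it, Step~2 in the proof of Theorem~\ref{thm:main} gives $\limsup\Dam(S)/k\le C$. On the other hand, $\Dam_k/k\to\Phi^*\ge cM^2-C$. Taking $M$ large completes the proof.
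\end{proof}

\end{document}
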